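# On the boundedness of gradient descent with momentum under arbitrary data orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of stochastic and online gradient methods often assume that the iterates stay bounded, or enforce this by projection or weight decay. Classical theorems show that the perceptron and Kaczmarz iterations need no such help on a finite dataset, whatever the order of the examples and even when no parameter fits them. We settle the corresponding question for momentum. Every linear time-invariant momentum method has an explicit critical step size. Below it, least squares training is bounded on every finite dataset, for all orderings, batches and bounded labels. Above it, a cyclic pass over some dataset in the plane diverges exponentially. The proof uses a Lyapunov function that is a maximum of quadratics, and it also covers the training of one layer of a ReLU network. For $d$ binary features the worst-case radius is $d^{(1/2+o(1))d}$. This gives $O(1/T)$ bias and coverage error on overlapping groups, and confirms a conjecture of Ramalingam, Kiyani and Roth with the optimal leading exponent.

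## 1 Introduction

A learner with a constant step size never stops moving on data that it cannot fit. Each example pulls the parameters toward its own set of minimizers. If the order is random, or every example recurs at regular intervals, these pulls can be averaged. In continual learning, prioritized sampling and online calibration the order has neither property, and it may depend on the current parameters. We ask whether the iterates remain bounded anyway.

For general data streams they do not. Bounded noise can drive the least mean squares filter to infinity, a phenomenon called parameter drift (Sethares et al., 1986). Finite datasets are different. The perceptron stays bounded on nonseparable data (Block & Levin, 1970), and so does any sequence of projections onto finitely many affine subspaces (Aharoni et al., 1984; Meshulam, 1996) or polyhedra (Bauschke & Tung, 2025). These iterations are memoryless. With momentum, the iterate keeps moving in response to earlier examples, at a speed that under the squared loss has no a priori bound. To our knowledge no boundedness theorem was available in this case.

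The question also has statistical content. For a constant step size, the sum of the gradients is proportional to the displacement of the parameters. Bounded iterates therefore make the average gradient $O(1/T)$, a strong form of the *gradient equilibrium* of Angelopoulos et al. (2025). Ramalingam et al. (2025) used this identity for online conformal prediction on overlapping groups. They proved that the iterates are $O(\sqrt T)$ and conjectured much slower growth for binary group memberships, perhaps a bound depending only on the number of groups.

Our contributions are as follows.

- We prove boundedness for every momentum method that satisfies a one-dimensional dissipation inequality (Theorem 1).
- For time-invariant methods we find the exact threshold (Proposition 2 and Theorem 2). For the heavy ball method with step size $\eta$ and momentum $\beta$ on $L$-smooth batches, it is $\eta L=2(1-\beta)^2/(1+\beta)$.
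- We extend the result to other losses and to piecewise affine models (Corollary 1.1).
- We prove the conjecture above, with or without momentum, and determine the worst-case radius up to lower-order terms in the exponent (Corollary 1.2 and Proposition 3).

Section 2 fixes the setting and Section 3 contains the main results. Section 4 relates them to earlier work. Section 5 gives lower bounds on the radius, and Section 6 concludes.

## 2 Problem Statement and Update Rule

The method receives a vector $g_t\in\mathbb R^d$ computed at the point $x_t$. Its state $s_t=(z_t,M_t)$ consists of $z_t\in\mathbb R^d$ and $p$ momentum buffers, which form the columns of $M_t\in\mathbb R^{d\times p}$. The update is

$$
x_t=z_t+M_tC_t,\qquad z_{t+1}=z_t-\gamma g_t,\qquad M_{t+1}=M_tA_t^\top+g_tB_t^\top, \tag{1}
$$

where $\gamma>0$, $A_t\in\mathbb R^{p\times p}$ and $B_t,C_t\in\mathbb R^p$. The method starts *from rest* if $s_0=0$. It is *time-invariant* if $A_t,B_t,C_t$ are constant and $A$ has spectral radius less than one. Unmarked norms are Euclidean.

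Gradient descent (GD) is the case $p=0$. With $p=1$ and $(A,B,C)=(\beta,\alpha,1)$, eliminating the state gives

$$
x_{t+1}=x_t+\beta(x_t-x_{t-1})-(\gamma-\alpha)g_t+(\beta\gamma-\alpha)g_{t-1}.
$$

For $\gamma=\eta/(1-\beta)$, this is the heavy ball method when $\alpha=\beta\gamma$ and Nesterov's method when $\alpha=\beta^2\gamma$.

**Assumption 1.** $\mathcal A\subset\mathbb R^d$ is a nonempty finite set of unit vectors. Its span has dimension $k$.

**Assumption 2.** There are $L,Y>0$ such that each $g_t$ is a finite sum

$$
g_t=\sum_i w_i\,(a_i^\top x_t-y_i)\,a_i,\qquad a_i\in\mathcal A,\quad w_i\ge0,\quad |y_i|\le Y,\quad \sum_i w_ia_ia_i^\top\preceq LI. \tag{2}
$$

The directions, weights and labels may depend arbitrarily on $t$ and on the trajectory.

**Remark 1.** Equation (2) is the gradient of an $L$-smooth least squares batch, with feature norms absorbed into the weights and labels. We assume no common minimizer, and no example has to recur. Multiplying $g_t$ by a number in $[0,1]$ preserves (2), so norm clipping and decaying gradient weights are allowed.

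Our condition on the method involves only the case $d=1$.

**Definition 1 (dissipative).** The method is *dissipative at level $L$* if there are $P\succ0$ and $\epsilon\in(0,1]$ with the following property. Write $V(z,m)=z^2+m^\top Pm$ and $x=z+C_t^\top m$. For all $t$, all $z,g\in\mathbb R$ and all $m\in\mathbb R^p$,

$$
V(z-\gamma g,\;A_tm+B_tg)-V(z,m)\le-2\gamma\Big(gx-\frac{1-\epsilon}{L}g^2\Big)-\epsilon\,m^\top Pm, \tag{3a}
$$

$$
\epsilon\,(x-z)^2\le m^\top Pm. \tag{3b}
$$

Setting $z=0$ and $m=0$ in (3a) gives

$$
V(-\gamma g,B_tg)\le 2\gamma g^2/L,\qquad\text{and hence}\qquad \gamma L\le2. \tag{4}
$$

In $d$ dimensions put $\|M\|_P^2=\operatorname{tr}(MPM^\top)$ and $V(s)=\|z\|^2+\|M\|_P^2$. For an orthogonal projector $\Pi$, let $\Pi s=(\Pi z,\Pi M)$. Then $V$ is additive over orthogonal subspaces. Summing (3a) over an orthonormal basis of the range of $\Pi$ gives

$$
V(\Pi s_{t+1})-V(\Pi s_t)\le-2\gamma\Big(x_t^\top\Pi g_t-\frac{1-\epsilon}{L}\|\Pi g_t\|^2\Big)-\epsilon\|\Pi M_t\|_P^2. \tag{5}
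$$

**Definition 2 (flats).** A *flat* is a subspace $F$ spanned by a subset of $\mathcal A$, including $\{0\}$. We write $\Pi_F$ for the orthogonal projector onto $F^\perp$. Let $\nu(F)$ be the least volume of a parallelepiped spanned by a basis of $F$ chosen from $\mathcal A$, with $\nu(\{0\})=1$. Set $\nu=\min_F\nu(F)\in(0,1]$.

Given $R_0>0$ and $\Lambda\ge1$, we assign to each flat the radius

$$
R_F=R_0\,\Lambda^{\dim F}/\nu(F)\ \ge R_0 .
$$

Let $a\in\mathcal A\setminus F$, $F'=F+\mathbb Ra$ and $\delta=\|\Pi_Fa\|\in(0,1]$. Appending $a$ to a basis of $F$ multiplies its volume by $\delta$, so $\nu(F')\le\delta\,\nu(F)$. With $u=\Pi_Fa/\delta$ we therefore have

$$
R_{F'}\ge\Lambda R_F/\delta,\qquad \Pi_F=\Pi_{F'}+uu^\top. \tag{6}
$$

## 3 Boundedness for arbitrary orderings

We first treat one example per step without momentum. Boundedness is classical in that case, and it shows how the Lyapunov function works. We then prove the general theorem, identify the threshold, and derive the consequences.

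### 3.1 Warm-up without momentum

**Proposition 1.** *Let $x_{t+1}=x_t-\lambda_t(a_t^\top x_t-y_t)a_t$, where $a_t\in\mathcal A$, $|y_t|\le Y$ and $\lambda_t\in[0,1]$. Then $\|x_t\|^2\le\|x_0\|^2+(3^kY/\nu)^2$ for all $t$.*

*Proof.* Take $R_0=Y$, $\Lambda=3$ and $W(x)=\max_F\{\|\Pi_Fx\|^2+R_F^2\}$. It suffices to show that $W$ does not increase. Consider a step $x_+=x-\lambda ra$ with $r=a^\top x-y$, and let $F$ attain the maximum at $x_+$. We show that $\|\Pi_Fx_+\|\le\|\Pi_Fx\|$.

This is clear if $a\in F$. Otherwise put $q=a^\top\Pi_Fx_+$. Comparing $F$ with $\{0\}$ gives $\|(I-\Pi_F)x_+\|\le R_F$. The new residual $a^\top x_+-y=(1-\lambda)r$ is therefore within $2R_F$ of $q$. Comparing $F$ with $F'$ and using (6) gives

$$
q^2\ge\delta^2(R_{F'}^2-R_F^2)\ge8R_F^2 .
$$

Thus $r$ and $q$ have the same sign, and $\|\Pi_Fx\|^2\ge\|\Pi_Fx_+\|^2+2\lambda rq\ge\|\Pi_Fx_+\|^2$. ∎

### 3.2 The general proof, with momentum and batches

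**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the method be dissipative at level $L$. Take $R_0=Y\sqrt{2k/\epsilon}$ and $\Lambda=12/\epsilon^2$. From any initial state,*

$$
W(s)=\max_F\big\{V(\Pi_Fs)+R_F^2\big\}
$$

*is nonincreasing along the trajectory. Consequently, for all $t$,*

$$
V(s_t)\le V(s_0)+R^2,\qquad R=\frac{Y}{\nu}\sqrt{\frac{2k}{\epsilon}}\Big(\frac{12}{\epsilon^2}\Big)^{k}, \tag{7}
$$

*and $\|x_t\|^2\le(2/\epsilon)V(s_t)$.*

*Proof.* We show that if $W$ increased, the gradient and the momentum would be small compared with the radius of the maximizing flat. Every example outside that flat would then have a residual so large that its label is negligible, and (5) would rule out the increase.

Fix $t$, drop it from the notation, and mark time $t+1$ by a subscript $+$. Put

$$
r_i=a_i^\top x-y_i,\qquad S=\sum_iw_ir_i^2,\qquad D^2=\gamma S+\|M\|_P^2 .
$$

By (2) and the Cauchy–Schwarz inequality, every set $J$ of indices satisfies

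$$
\Big\|\sum_{i\in J}w_ir_ia_i\Big\|^2\le L\sum_{i\in J}w_ir_i^2. \tag{8}
$$

*Step 1: one-step estimates.* Taking the trace of the matrix in (2) gives $\sum_iw_i\le kL$. Hence

$$
g^\top x=\sum_iw_ir_i(r_i+y_i)\ge\Big(1-\frac\epsilon2\Big)S-\frac{kLY^2}{2\epsilon}.
$$

Insert this and $\|g\|^2\le LS$ into (5) with $\Pi=I$. Since $\gamma L\le2$,

$$
V(s_+)-V(s)\le R_0^2-\epsilon D^2. \tag{9}
$$

By (3b), $\|x-z\|^2\le\|M\|_P^2/\epsilon$. Also $\|z_+-z\|^2\le\gamma^2LS\le2\gamma S$. Together these give

$$
\|x-z_+\|^2\le(1/\epsilon+2)D^2\le3D^2/\epsilon. \tag{10}
$$

Finally, subtract $\|z_+\|^2-\|z\|^2=-2\gamma g^\top z+\gamma^2\|g\|^2$ from (5) with $\Pi=I$. This yields

$$
\|M_+\|_P^2-\|M\|_P^2\le-2\gamma g^\top(x-z)-\gamma^2\|g\|^2+2\gamma S\le\|x-z\|^2+2\gamma S,
$$

and so

$$
\|M_+\|_P^2\le2D^2/\epsilon. \tag{11}
$$

*Step 2: an increase forces a small step.* Suppose that $W(s_+)>W(s)$. Let $F$ attain the maximum at $s_+$, and write $\Pi=\Pi_F$ and $\rho=R_F/\epsilon$. We have

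$$
W(s_+)=V(s_+)-V((I-\Pi)s_+)+R_F^2,\qquad W(s)\ge V(s)+R_0^2 .
$$

Combining these with (9) gives $V((I-\Pi)s_+)+\epsilon D^2<R_F^2$. By (10) and (11),

$$
\|(I-\Pi)z_+\|\le\rho,\qquad\|x-z_+\|\le\sqrt3\,\rho,\qquad\|M_+\|_P^2\le2\rho^2. \tag{12}
$$

Define $q_i=a_i^\top\Pi x$. Since $Y\le R_0\le\rho$,

$$
|r_i-q_i|\le\|(I-\Pi)x\|+Y\le4\rho. \tag{13}
$$

*Step 3: residuals outside $F$ are large.* Let $a_i\notin F$, and define $F',\delta,u$ as in (6) with $a=a_i$. Since $F$ is a maximizer at $s_+$,

$$
R_{F'}^2\le R_F^2+V(uu^\top s_+)\le(u^\top z_+)^2+3\rho^2 .
$$

With (12), this gives $|u^\top x|\ge R_{F'}-2\sqrt3\,\rho\ge R_{F'}-4\rho$. Multiplying by $\delta\le1$ and using (6), we obtain

$$
|q_i|\ge\Lambda R_F-4\rho=12\rho/\epsilon-4\rho .
$$

By (13), $|r_i|\ge4\rho/\epsilon$, and therefore $|r_i-q_i|\le\epsilon|r_i|$. Thus

$$
r_iq_i\ge(1-\epsilon)r_i^2\qquad\text{whenever }a_i\notin F. \tag{14}
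$$

*Step 4: the contradiction.* The projector $\Pi$ annihilates every $a_i\in F$. By (14) and (8),

$$
x^\top\Pi g=\sum_{a_i\notin F}w_ir_iq_i\ge(1-\epsilon)\sum_{a_i\notin F}w_ir_i^2\ge\frac{1-\epsilon}{L}\|\Pi g\|^2 .
$$

Now (5) gives $V(\Pi s_+)\le V(\Pi s)$. Hence $W(s_+)\le V(\Pi s)+R_F^2\le W(s)$, a contradiction.

The bound (7) follows from $V\le W\le V+R^2$. The bound on $x_t$ follows from $\|x\|\le\|z\|+\|M\|_P/\sqrt\epsilon$. ∎

**Remark 2.** The quadratic $V$ alone gives only $O(\sqrt t)$ growth, by summing (9). It has no term that pulls $z$ back along directions that the current batch does not see. Each piece of $W$ ignores one subspace, and the maximum selects a subspace containing all the directions in which the labels matter.

**Remark 3.** Suppose the method receives $g_t+e_t$, with $g_t$ as in (2). By (4), the error moves the next state by at most $\sqrt{2\gamma/L}\,\|e_t\|$ in the norm $\sqrt V$. The function $\sqrt W$ is 1-Lipschitz in that norm. Therefore

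$$
\sqrt{V(s_T)}\le\sqrt{V(s_0)+R^2}+\sqrt{2\gamma/L}\,\sum_{t<T}\|e_t\|. \tag{15}
$$

### 3.3 The exact threshold

For a time-invariant method define

$$
H(\zeta)=C^\top(\zeta I-A)^{-1}B,\qquad \mu=\frac\gamma2+\max_{|\zeta|=1}\operatorname{Re}H(\zeta).
$$

Since $H$ has mean zero on the unit circle, $\mu\ge\gamma/2>0$.

**Proposition 2.** *A time-invariant method is dissipative at level $L$ whenever $\mu L<1$. For GD one may take $\epsilon=1-\gamma L/2$. For $(A,B,C)=(\beta,\alpha,1)$ with $0\le\beta<1$ and $0<\alpha\le\gamma$, we have $\mu=\gamma/2+\alpha/(1-\beta)$, and one may take $\epsilon=(1-\beta)(1-\mu L)/2$.*

*Proof.* Write $\Delta V$ for the left side of (3a), and let $Q(m,g)=2\gamma g\,C^\top m+(\gamma^2-2\gamma/L)g^2$. Then

$$
\Delta V+2\gamma(gx-g^2/L)=Q(m,g)+(Am+Bg)^\top P(Am+Bg)-m^\top Pm .
$$

The frequency condition of Lemma A.1 for $Q$ reads $2\gamma\operatorname{Re}H(\zeta)+\gamma^2-2\gamma/L<0$ on the unit circle, which is $\mu L<1$. So some symmetric $P$ makes the right side negative definite. Taking $g=0$ gives $A^\top PA-P\prec0$, and stability of $A$ then implies $P\succ0$. Both parts of (3) now hold for small $\epsilon$.

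The claim for GD is immediate. With one buffer, $\operatorname{Re}H(\zeta)=\operatorname{Re}\frac{\alpha}{\zeta-\beta}$ is largest at $\zeta=1$. Take $P=\gamma/\alpha\ge1$, which gives (3b). With $c=\alpha/(1-\beta)\le\mu$, expansion yields

$$
\Delta V=-2\gamma(gx-\mu g^2)-(1-\beta^2)P(m-cg)^2 .
$$

Use $1-\beta^2\ge2\epsilon$ and $(m-cg)^2\ge m^2/2-c^2g^2$. The last term is then at most $-\epsilon Pm^2+2\gamma\mu\epsilon g^2/(1-\beta)$. Since $\mu L\,(1+\epsilon/(1-\beta))\le1-\epsilon$, we obtain (3a). ∎

**Theorem 2.** *Let a time-invariant method have $\mu L>1$. There are $w\in(0,L)$ and a periodic sequence of unit vectors $a_t\in\mathbb R^2$ such that the method, started from rest on the losses $\frac w2(a_t^\top x-1)^2$, satisfies $\limsup_t\|x_t\|^{1/t}>1$.*

*Proof.* From rest, $x_t=-\sum_{j=1}^t\kappa_jg_{t-j}$, where the coefficients $\kappa_j=\gamma-C^\top A^{j-1}B$ are bounded. For $|\zeta|>1$,

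$$
K(\zeta):=\sum_{j\ge1}\kappa_j\zeta^{-j}=\frac{\gamma}{\zeta-1}-H(\zeta).
$$

The right side extends continuously to the unit circle with $1$ removed, where its real part is $-\gamma/2-\operatorname{Re}H(\zeta)$. Since $\mu>1/L$, there are $\omega\in2\pi\mathbb Q$ and $\varrho>1$ with $\operatorname{Re}K(\varrho e^{i\omega})<-1/L$. Define $w\in(0,L)$ by $w\operatorname{Re}K(\varrho e^{i\omega})=-1$, and let $a_t=(\cos t\omega,\sin t\omega)$.

The residuals $r_t=a_t^\top x_t-1$ satisfy

$$
r_t=-1-w\sum_{j=1}^t\kappa_j\cos(j\omega)\,r_{t-j}.
$$

If $\hat r=\sum_tr_t\varrho^{-t}$ converged absolutely, multiplying by $\varrho^{-t}$ and summing would give $\hat r=-\varrho/(\varrho-1)+\hat r$. This is impossible. Hence $\limsup_t|r_t|^{1/t}\ge\varrho$, and $\|x_t\|\ge|r_t|-1$ finishes the proof. ∎

Thus $\mu L=1$ separates boundedness on all finite datasets from exponential divergence on some. In terms of the usual step size $\eta$, the thresholds are as follows.

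| Method | Critical value of $\eta L$ |
|---|---|
| GD | $2$ |
| Heavy ball | $2(1-\beta)^2/(1+\beta)$ |
| Nesterov | $2(1-\beta)^2/(1-\beta+2\beta^2)$ |

**Remark 4.** Theorem 1 also permits varying momentum. Consider the following case of the high-order tuner of Gibson et al. (2025):

$$
x_t=\beta_tz_t+(1-\beta_t)v_t,\qquad v_{t+1}=x_t-2\gamma g_t,\qquad z_{t+1}=z_t-\gamma g_t .
$$

With $m=v-z$ it has the form (1), where $A_t=C_t=1-\beta_t$ and $B_t=-\gamma$. Their Lyapunov function corresponds to $P=1$ and gives

$$
\Delta V=-2\gamma(gx-\gamma g^2)-\big(1-(1-\beta_t)^2\big)m^2 .
$$

The method is therefore dissipative if $\gamma L\le1-\epsilon$, for any sequence $\beta_t\in[\epsilon,1]$.

### 3.4 Other losses and models

Because the weights and labels in (2) may depend on the iterate, many other gradients have this form.

For example, let $g_t$ be the gradient of half the squared distance to one of finitely many nonempty polyhedra. The projection of $x_t$ onto a polyhedron equals its projection onto the affine hull of some face. Fixing an orthonormal basis for the normal space of each such hull gives (2) with $L=1$. So the projection theorems cited in Section 1 extend to momentum in $\mathbb R^d$.

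Bounded gradients can be put in the form (2) at every level $L$.

**Lemma 1.** *Let $g=\sum_i\sigma_ia_i$, where $a_i\in\mathcal A$, $\sum_i|\sigma_i|\le G$ and $\sigma_ia_i^\top x\ge-b|\sigma_i|$, with $G>0$ and $b\ge0$. For every $L>0$, the vector $g$ has the form (2) with $Y=b+G/L$.*

*Proof.* Discard zero terms and set $y_i=-Y\operatorname{sign}\sigma_i$. Then $(a_i^\top x-y_i)\operatorname{sign}\sigma_i\ge G/L$. The weights $w_i=\sigma_i/(a_i^\top x-y_i)$ lie in $(0,L|\sigma_i|/G]$, so they sum to at most $L$. ∎

Call a model *finitely affine* if each scalar output $h$, and the vector $\phi$ used as its gradient, satisfy $h=\phi^\top x+c$, with $\phi$ in a fixed finite set and $|c|\le c_0$. Linear models on finite datasets qualify. So does a ReLU network on a finite dataset when one layer is trained by backpropagation and the others are frozen. Indeed, there are finitely many activation patterns, and each makes the outputs affine in that layer.

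**Corollary 1.1.** *Train a finitely affine model with a time-invariant method, letting each $g_t$ be the average gradient over an arbitrary batch. Fix $y_0\ge0$.*

*(a) Suppose each loss $\ell(h)$ is convex and 1-smooth, with a minimizer in $[-y_0,y_0]$. If every batch average of $\phi\phi^\top$ is at most $LI$ and $\mu L<1$, the iterates are bounded.*

*(b) Suppose the loss derivatives satisfy $|\ell'|\le1$, and $h\ell'(h)\ge0$ for $|h|>y_0$. Then the iterates are bounded for every step size.*

*(c) For softmax cross-entropy, $\max_{t\le T}\|x_t\|=O(\log T)$ for every step size.*

*All bounds are uniform over the sequence of batches.*

*Proof.* Terms with $\phi=0$ contribute nothing. Let $\mathcal A$ consist of the other vectors $\phi$ after normalization, and let $G_0$ and $G$ be their smallest and largest norms.

In (a), $\ell'(h)=\theta(h-y)$, where $y$ is the given minimizer and $\theta\in[0,1]$. This gives (2) with labels $(y-c)/\|\phi\|$, which are bounded.

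In (b), $\ell'(h)\phi^\top x\ge-(y_0+c_0)|\ell'(h)|$. Apply Lemma 1 with $b=(y_0+c_0)/G_0$ and $L=1/(2\mu)$. In both cases Proposition 2 and Theorem 1 give the claim.

In (c), take as outputs the differences $h_j$ between each wrong logit and the correct one. These are again finitely affine. The gradient on an example is $\sum_j\pi_j\phi_j$, where the softmax probabilities satisfy $\pi_j\le e^{h_j}$ and $\sum_j\pi_j\le1$. Fix $T$, and collect the terms with $h_j<-\log T$ into an error $e_t$. With $n_c$ classes, $\|e_t\|\le n_cG/T$. The remaining terms satisfy Lemma 1 with $b=(c_0+\log T)/G_0$. Take $L=1/(2\mu)$ and apply (15), noting that $R$ is linear in $Y$. ∎

Part (a) covers the squared, Huber and squared hinge losses. Part (b) covers the hinge, absolute and pinball losses. The logarithm in (c) is necessary. On one repeated example, GD with the logistic loss has margin $u_{t+1}=u_t+\gamma/(1+e^{u_t})$, so from $u_0=0$ we get $e^{u_t}\ge1+\gamma t/2$.

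### 3.5 Overlapping groups

Let $\phi_t\in\{0,1\}^d$ list the groups that contain individual $t$, and let $y_t\in[0,1]$ be an outcome or a nonconformity score. The learner predicts $h_t=\phi_t^\top x_t$ and updates with $g_t=\sigma_t\phi_t$. We consider two choices.

- **Coverage at level $\tau\in(0,1)$.** Here $\sigma_t=\mathbf 1\{y_t\le h_t\}-\tau$, and the step size is arbitrary. Set $L=1/(2\mu)$ and $Y=1+2\mu\sqrt d$.
- **Debiasing.** Here $\sigma_t=h_t-y_t$, and we require $\mu d<1$. Set $L=d$ and $Y=1$.

**Corollary 1.2.** *Start a time-invariant method from rest, and let $\epsilon$ be given by Proposition 2. In either setting, for every data sequence, horizon $T$ and group $j$,*

$$
\gamma\,\Big|\sum_{t<T}\phi_{t,j}\,\sigma_t\Big|\le\|z_T\|\le Y\sqrt{\frac{2d}{\epsilon}}\Big(\frac{12}{\epsilon^2}\Big)^d d^{\,d/2}.
$$

*A group that has appeared $T_j$ times therefore has coverage error, or bias, $O(1/T_j)$.*

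*Proof.* The first inequality follows from $z_T=-\gamma\sum_{t<T}g_t$. Let $\mathcal A$ be the set of normalized nonzero binary vectors. The Gram determinant of independent binary vectors is a positive integer, and each vector has norm at most $\sqrt d$. Hence $\nu\ge d^{-d/2}$. Assumption 2 holds directly for debiasing. For coverage it follows from Lemma 1 with $b=1$ and $G=\sqrt d$. Now apply (7). ∎

With GD, the coverage update is the algorithm of Ramalingam et al. (2025), and we may take $\epsilon=1/2$. Its iterates are thus bounded independently of $T$, which is the strong form of their conjecture.

## 4 Connections to existing literature

### 4.1 Perceptrons and projections

The perceptron cycling theorem goes back to Efron and to Minsky and Papert, and was proved in full by Block & Levin (1970). Amaldi & Hauser (2005) extended it to relaxation methods with quantitative bounds, and Harks (2026) treats robust greedy variants through invariant polyhedra. Aharoni et al. (1984), Meshulam (1996) and Bauschke & Tung (2025) treat projections onto hyperplanes, affine subspaces and polyhedra, respectively.

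Arguing through the subspaces spanned by the data, with a larger constant for each larger subspace, is an idea from this literature. We encode it in a single convex function of the whole optimizer state, which lets one argument handle momentum and weighted batches.

When gradients are bounded, so is $x_t-z_t$, and momentum adds little difficulty. In particular, qualitative boundedness for the coverage update can also be deduced from the cycling theorem with a margin. The new content there is the sharp dependence on $d$. That reduction is unavailable for the squared loss, where momentum changes the answer by Theorem 2.

### 4.2 Stability of momentum

Quadratic certificates for optimization methods were developed systematically by Lessard et al. (2016). The condition $\mu L<1$ is the classical circle criterion, which Ugrinovskii et al. (2022) applied to the heavy ball method. Gibson et al. (2025) use a Lyapunov function that contains no function values to handle arbitrarily varying convex costs, and our quadratic $V$ has their form. These results require a common minimizer or, in the last case, one that changes finitely many times. In our setting the minimizers may change at every step.

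The rotating example in Theorem 2 is related to the roots-of-unity cycles of Goujaud et al. (2023). Here the rotation comes from the data order, and each loss is a rank-one quadratic.

### 4.3 Online learning and stochastic approximation

Angelopoulos et al. (2025) obtain gradient equilibrium from conditions under which gradients point outward at large parameter values. For linear models they use orthogonal features or regularization. Romano et al. (2026) study gradient equilibrium with momentum. With overlapping groups, a large parameter vector can give a small prediction on the current example, so the update need not point inward. Corollary 1.2 obtains the $1/T$ rate in this case without regularization.

Bounded iterates are also a standing hypothesis in convergence theorems for nonsmooth networks (Davis et al., 2020). Corollary 1.1(a) and (b) establish boundedness for one trained layer, with no condition on width or realizability.

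## 5 How far can the iterates travel?

The radius in (7) can be very large. We now show that this is unavoidable. Let $\chi_d$ be the largest absolute value of an entry of $\Psi^{-1}$ over invertible $\Psi\in\{0,1\}^{d\times d}$. By Lemma A.2, $\chi_d=d^{(1/2+o(1))d}$.

**Proposition 3.** *In (a) and (b), let the method be dissipative at level $L$, and use one example per step with $Y=1$.*

*(a) If $\mathcal A$ is any infinite set of unit vectors in $\mathbb R^d$, some sequence satisfying (2) makes the iterates unbounded.*

*(b) With binary features, some sequence reaches $\|x_t\|_\infty\ge\chi_d/4$.*

*(c) The coverage update with GD and $\gamma\le1/(4d)$, started from rest, can be driven to $\|x_t\|_\infty\ge\chi_d/4$ within $4d^3\chi_d^2/(\gamma\min\{\tau,1-\tau\})$ steps.*

*Proof.* Suppose that finitely many equations $a_i^\top x=y_i$ have a solution $x^*$. Presenting one of them with weight $L$ gives $g=Lr_ia_i$. Apply (5) with $\Pi=I$ after translating $z$ and $x$ by $x^*$. It shows that $V(z-x^*,M)$ falls by at least $2\gamma\epsilon Lr_i^2$. Always presenting the largest residual therefore brings all residuals below any positive tolerance in finite time, from any state.

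(a) By compactness, $\mathcal A$ contains distinct $a,a'$ that are arbitrarily close, and hence independent. Give them the labels $1$ and $-1$. Once both residuals are at most $1/2$ in magnitude, $\|x\|\ge1/\|a-a'\|$. Repeat with closer and closer pairs.

(b) Let $\Psi$ attain $\chi_d$, and let $v^\top$ be a row of $\Psi^{-1}$ containing the extremal entry. Choose $y\in\{0,1\}^d$ to indicate either the positive or the negative entries of $v$, so that $|v^\top y|\ge\|v\|_1/2$. Then

$$
\|\Psi x-y\|_\infty\le\tfrac14\quad\Longrightarrow\quad\|x\|_\infty\ge|v^\top\Psi x|\ge\tfrac14\|v\|_1\ge\tfrac14\chi_d. \tag{16}
$$

Apply the first paragraph to the normalized rows of the system $\Psi x=y$.

(c) Use the same system and put $x^*=\Psi^{-1}y$, so that $\|x^*\|^2\le d^3\chi_d^2$. While some row has a residual $r$ with $|r|>1/4$, present that row. Then $\sigma$ has the sign of $r$, and $\min\{\tau,1-\tau\}\le|\sigma|\le1$. The change in $\|x-x^*\|^2$ is at most

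$$
-2\gamma|\sigma r|+\gamma^2\sigma^2d\le-\gamma|\sigma|/4 .
$$

The process stops within the stated time, and (16) applies. ∎

For fixed $\epsilon$, the upper and lower bounds for binary features are both $d^{(1/2+o(1))d}$. Part (c) also shows that growth of order $\sqrt{\gamma T}$, up to a factor polynomial in $d$ for fixed $\tau$, is possible at horizons superexponential in $d$. The $O(1/T)$ guarantee is therefore most useful when the number of groups is small.

Our proof also uses that (1) treats all directions alike. Coordinatewise normalization can destroy boundedness at every step size, by a mechanism similar to that of Reddi et al. (2018).

**Example 1.** Take the squared loss with zero labels and the features $(3,-1,-1)$, $(-1,3,-1)$, $(-1,-1,3)$. Run $x_{t+1}=x_t-\eta\operatorname{sign}(g_t)$ cyclically from $(c,c,c)$, where $c>0$. The three residuals are $c$, $c+3\eta$ and $c+6\eta$, and the pass ends at $(c+\eta,c+\eta,c+\eta)$. The iterates diverge for every $\eta>0$.

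## 6 Conclusions

With finitely many feature directions, bounded labels cannot make a dissipative momentum method drift, whatever the order and batching of the data. For time-invariant methods the threshold is $\mu L=1$. Finiteness of the set of directions is necessary, and the radius has the optimal leading exponent for binary features.

We have not decided the boundary case $\mu L=1$ for general methods, and we have not optimized the factor $(12/\epsilon^2)^k$. It also remains to identify the families of groups for which the radius is polynomial.

## A Technical Lemmas

The proofs use the following two published results.

**Lemma A.1 (strict discrete-time Kalman–Yakubovich–Popov lemma; Rantzer, 1996).** *Let $A\in\mathbb R^{p\times p}$ have no eigenvalue on the unit circle, let $B\in\mathbb R^p$, and let $Q$ be a real symmetric matrix of order $p+1$. Then*

$$
\begin{bmatrix}(\zeta I-A)^{-1}B\\1\end{bmatrix}^{*}Q\begin{bmatrix}(\zeta I-A)^{-1}B\\1\end{bmatrix}<0\qquad\text{for all }|\zeta|=1
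$$

*if and only if there is a real symmetric $P$ such that*

$$
Q+\begin{bmatrix}A^\top PA-P&A^\top PB\\B^\top PA&B^\top PB\end{bmatrix}\prec0 .
$$

**Lemma A.2 (Alon & Vu, 1997).** *The largest absolute value of an entry in the inverse of an invertible $d\times d$ matrix with entries in $\{0,1\}$ is $d^{(1/2+o(1))d}$ as $d\to\infty$.*
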